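\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}[1]{\mathds{1}\{#1\}}
\newcommand{\pv}{\mathsf{p}}
\newcommand{\N}{\mathsf{N}}

\title{Exact Cross-Validated Inference for Evaluating Time to Event Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Cwiling, Perduca and Bouaziz test whether a covariate improves the prediction of a right-censored time. Their test is asymptotic, uses one split of the data, and requires censoring to be independent of the covariates. We construct a test in which all but $o(n)$ of the $n$ observations serve both for training and for testing. Under their assumptions, its level is at most $\alpha$ in finite samples for every learning algorithm, with no stability condition and no correction for multiple splits. When the fitted predictors stabilize, its local power comes arbitrarily close to what $n$ fresh test observations would give. Covariate-dependent censoring is covered by an explicit doubly robust bound on the level. The results rest on an exactly uniform pivot for the error of cross-validation, which appears to be new even without censoring.

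\section{Introduction}

The restricted mean survival time (RMST) is a natural prediction of a time to event, and it is increasingly estimated with black-box algorithms. Cwiling et al.\ (2023) showed how to evaluate such predictions under right-censoring by inverse probability of censoring weighting (IPCW). They obtained a consistent estimate of the mean squared error, conformal intervals, and a censored version of the leave-one-covariate-out (LOCO) sign test of Lei et al.\ (2018). Their Theorem~3 gives the limit law of this test for a fixed training set, when censoring is independent of the event time and the covariates. They leave two problems open: to allow covariate-dependent censoring, and to develop a multi-split test.

Tools for the first problem are available. Wolock et al.\ (2025) use augmented IPCW for asymptotic inference on a population-level importance measure. They require consistent learners, and they split the sample to test for zero importance. Si and Qiu (2026) and Mao (2026) use augmentation to calibrate prediction sets on held-out data.

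The second problem is difficult even without censoring. For arbitrary algorithms one can double the median of the p-values from several splits (see Meinshausen et al., 2009; DiCiccio et al., 2020), which costs power. Progressive validation (see Blum et al., 1999) is also valid for any algorithm, but half of its predictors are trained on less than half of the data. Sharper methods need assumptions. Central limit theorems for cross-validation require stability or convergence of the algorithm (see Austern and Zhou, 2020; Bayle et al., 2020; Fava, 2025). Gan et al.\ (2022) treat minipatch ensembles, and Guo and Shah (2025) require the dependence between splits to stabilize. Such conditions are delicate when two similar predictors are compared (see Bayle et al., 2025), which is the situation of a LOCO test under the null hypothesis.

This paper gives a cross-validated test that needs none of these conditions and that recovers the power of the full sample when the algorithm is stable. We keep a small reserve of observations and exchange them one at a time with those in the sample. This produces a path of neighbouring samples. The position of the original sample on this path has a conditional density that is an explicit function of the cross-validation error. Placing the data at a random position in a Markov chain is an idea of Besag and Clifford (1989). Weighting a trajectory by a time-reversal ratio comes from computational physics (see Neal, 1994; Crooks, 1998; Rotskoff and Vanden-Eijnden, 2019). Our contribution is a dynamics whose ratio depends on the unknown distribution only through the performance being tested, together with an analysis of its power.

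Section~\ref{sec:not} fixes the setting and Section~\ref{sec:pivot} presents the pivot. The test is studied in Section~\ref{sec:vimp}, and a consequence for prediction intervals in Section~\ref{sec:int}. Section~\ref{sec:ex} works out an unstable example. Proofs are collected in Section~\ref{sec:proofs}.

\section{Notations and assumptions}\label{sec:not}

We observe $n$ independent copies of $(T,\delta,Z)$, where $T=T^*\wedge C$ and $\delta=\ind{T^*\le C}$. The distribution functions of $T^*$ and $C$ are $F$ and $G$, and the horizon $\tau$ satisfies $F(\tau)>0$. We write $a^\pm=\max(\pm a,0)$, $\N$ for the standard normal distribution function, and $z_\alpha=\N^{-1}(1-\alpha)$.

From a training set $D$, a learning algorithm returns RMST estimators $\hat\mu_D$ and $\hat\mu_D^{(-k)}$, fitted with and without the $k$th covariate. The algorithm is any measurable map, its random seeds being fixed in advance. The importance of the covariate for this pair of predictors is
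\[
p_k(D)=\Prob\big(|T^*-\hat\mu_D^{(-k)}(Z)|\ge|T^*-\hat\mu_D(Z)|\ \big|\ T^*\le\tau,\ D\big),
\]
where $(T^*,Z)$ is a new individual. Call a \emph{mark} any function $g(t,z)\in[0,1]$ that is constant in $t>\tau$, and put $\vartheta(g)=\E g(T^*,Z)$. The LOCO mark $g_D(t,z)$ is $\ind{|t-\hat\mu_D^{(-k)}(z)|\ge|t-\hat\mu_D(z)|}$ for $t\le\tau$ and $1/2$ for $t>\tau$. It satisfies
\begin{equation}\label{eq:mark}
\vartheta(g_D)=\tfrac12+F(\tau)\big(p_k(D)-\tfrac12\big).
\end{equation}
The data are grouped into i.i.d.\ \emph{units} of $b$ observations, with law $P$. A unit $y$ gives each mark a score $s(y,g)\in[0,1]$, in one of two classical ways.

\paragraph{Setting A.} As in Theorem~3 of Cwiling et al.\ (2023), $C$ is independent of $(T^*,Z)$ and $\eta=\Prob(T>\tau)>0$. Neither $G$ nor $\eta$ is known. The score is the IPCW mean with Kaplan--Meier weights computed within the unit, in the form due to Efron (1967). Each member starts with mass $1/b$. At each censoring time $c\le\tau$, in increasing order, the mass of the members censored at $c$ is shared equally among those with $T_j>c$, or discarded if there are none. Then $s(y,g)$ is the sum of the $g(T_j,Z_j)$ weighted by the final masses. We put $\kappa=1$.

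\paragraph{Setting B.} Here $C$ is independent of $T^*$ given $Z$, and $b=1$. Working models $\tilde F(\cdot\mid z)$ and $\tilde G(\cdot\mid z)$ are fitted on separate data and held fixed, with $1-\tilde G(\tau\mid z)\ge\eta>0$. Let $\tilde\gamma=1/(1-\tilde G)$. Let $\tilde q(t,z)$ be the mean of $g(\cdot,z)$ under $\tilde F(\cdot\mid z)$ conditioned on $(t,\infty)$, or $0$ if this interval has no mass. The augmented IPCW transform (see Robins and Rotnitzky, 1992) is
\begin{align*}
\tilde g={}&g(T,Z)\big[\delta\ind{T\le\tau}\tilde\gamma(T-\mid Z)+\ind{T>\tau}\tilde\gamma(\tau\mid Z)\big]
+(1-\delta)\ind{T\le\tau}\tilde q(T,Z)\tilde\gamma(T\mid Z)\\
&-\int_{[0,\tau]}\ind{T^*>t,\,C\ge t}\,\tilde q(t,Z)\,d\tilde\gamma(t\mid Z).
\end{align*}
It is observable and lies in $[1-1/\eta,1/\eta]$. We put $\kappa=\eta/(2-\eta)$ and $s=1/2+\kappa(\tilde g-1/2)$. With $J=(1-G)/(1-\tilde G)$ and $J(0-\mid z)=1$, the error of the working models is measured by
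\[
\beta=3\,\E\Big[\sup_{t\le\tau}|\tilde F(t\mid Z)-F(t\mid Z)|\int_{[0,\tau]}|dJ(t\mid Z)|\Big].
\]
This vanishes if either model is correct.

\paragraph{Cross-validation.} Fix $M\ge1$ partitions of $\{1,\dots,m\}$ into $K$ folds. Leave-one-out corresponds to $K=m$, and repeated splitting in halves to $K=2$. For a sample $x=(x_1,\dots,x_m)$ of units, let $D_{i,l}(x)$ be the data outside the fold of $i$ in the $l$th partition. Define
\[
\varphi_i(y;x)=\frac1M\sum_{l=1}^M s\big(y,g_{D_{i,l}(x)}\big),\qquad
\theta_i(x)=\int\varphi_i(y;x)\,P(dy),
\]
\[
\hat\theta(x)=\frac1m\sum_{i=1}^m\varphi_i(x_i;x),\qquad
\bar\theta(x)=\frac1m\sum_{i=1}^m\theta_i(x),\qquad
\bar p_k(x)=\frac1{mM}\sum_{i,l}p_k\big(D_{i,l}(x)\big).
\]
Thus $\hat\theta$ is the cross-validation estimate and $\bar\theta$ is its unknown target.

\section{An exact pivot for cross-validation}\label{sec:pivot}

Fix $\lambda>0$. Put $\lceil2\lambda\sqrt n\rceil$ units in reserve and let $X=(X_1,\dots,X_m)$ be the others. We assume that $b$ and $\lambda$ leave $m\ge K$, and we set $L=\lambda\sqrt n/m$. The reserve contains $o(n)$ observations when $b=o(\sqrt n)$.

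\begin{algorithm}[H]
\caption{Cross-validation along a replacement path}\label{alg}
\begin{algorithmic}
\REQUIRE Sample $X$, reserve, null value $\theta_0$
\STATE Draw $U$ uniformly on $[0,L]$ and, independently, a Poisson process of rate $m$ on $[0,L]$
\STATE If there are more Poisson points than reserve units, return $1$
\FOR{each of the two sides of $U$}
\STATE Start from $X(U)=X$ and move away from $U$, keeping $X(t)$ constant between Poisson points
\STATE At each Poisson point, with current sample $x$, draw $i$ uniformly in $\{1,\dots,m\}$, take a reserve unit $y$ not proposed before, and compute $d=\varphi_i(y;x)-\varphi_i(x_i;x)$
\STATE Replace $x_i$ by $y$ with probability $d^+$ on the right of $U$, and with probability $d^-$ on the left
\ENDFOR
\RETURN $\displaystyle \pv(\theta_0)=\frac{\int_U^Lw(t)\,dt}{\int_0^Lw(t)\,dt}$, where $\displaystyle w(t)=\exp\Big(-m\int_0^t\big[\hat\theta(X(r))-\theta_0\big]dr\Big)$
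\end{algorithmic}
\end{algorithm}

The integrals are finite sums, and the learning algorithm is called at most $MK(1+\lambda\sqrt n)$ times on average. In the analysis, the path $\omega=(X(t))_{0\le t\le L}$ and $\pv(\theta_0)$ are defined with an unlimited i.i.d.\ reserve. Algorithm~\ref{alg} returns $\pv(\theta_0)$ except on an event of probability at most $(e/4)^{\lambda\sqrt n}$, by Chernoff's bound. On that event it returns $1$, which can only prevent a rejection. The path records the values of the successive samples, and therefore all the fitted predictors, but it does not record $U$.

\begin{thm}\label{thm:pivot}
Let $P$ be any law and let $\varphi_i(y;x)\in[0,1]$ be any measurable functions such that $\varphi_i$ does not depend on $x_i$. Given $\omega$, the density of $U$ is proportional to
\[
\ell(t)=\exp\Big(-m\int_0^t(\hat\theta-\bar\theta)(X(r))\,dr\Big).
\]
Hence $\Pi=\int_U^L\ell\big/\int_0^L\ell$ is uniform on $[0,1]$ and independent of $\omega$. For all $\theta_0$ and $\alpha\in(0,1)$,
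\begin{equation}\label{eq:level}
\Prob\big(\pv(\theta_0)\le\alpha\mid\omega\big)\le\alpha\exp\Big(m\int_0^L\big[\bar\theta(X(t))-\theta_0\big]^+dt\Big).
\end{equation}
If $\bar\theta=\theta_0$ along the path, this probability equals $\alpha$.
\end{thm}

\section{Variable importance}\label{sec:vimp}

\subsection{Level of the test}

We test the hypothesis that the covariate brings no improvement, on average over the folds, in any of the samples considered:
\[
H_0:\quad \bar p_k(X(t))\le1/2\quad\text{for all }t\in[0,L].
\]
We reject when Algorithm~\ref{alg}, run with $\theta_0=1/2$, returns a value at most $\alpha$.

\begin{thm}\label{thm:level}
For every learning algorithm and all $n,b,K,M,\lambda$, on the event that $H_0$ holds,
\[
\Prob(\text{reject}\mid\omega)\le
\begin{cases}
\alpha&\text{in Setting A},\\
\alpha\exp(\lambda\sqrt n\,\beta)&\text{in Setting B}.
\end{cases}
\]
In particular, these bounds hold unconditionally if $p_k(D)\le1/2$ almost surely for i.i.d.\ training sets of the sizes used.
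\end{thm}

The last condition is the usual null hypothesis for combining p-values across splits. In Setting B the level is at most $\alpha$ if one working model is correct. It is at most $\alpha+o(1)$ if the two factors in $\beta$ are $o(n^{-1/4})$ in $L^2$.

\begin{rk}
The algorithm may ignore its input and return predictors fitted on a fixed external set. Then $H_0$ is exactly the hypothesis of Cwiling et al.\ (2023), and Theorem~\ref{thm:level} gives a finite-sample test of it. In Setting A, replacing $1/2$ by $p_0$ in the mark and in $\theta_0$ tests $p_k\le p_0$, and the mark $1-g_D$ gives the opposite test. Inversion yields finite-sample confidence sets for $p_k$.
\end{rk}

\subsection{Power of the test}

For fixed $K$, the test detects departures of order $n^{-1/2}$ whatever the algorithm.

\begin{thm}\label{thm:power}
Suppose that $p_k(D)\ge1/2+\varepsilon$ almost surely for i.i.d.\ training sets of the sizes used. Put $\varepsilon'=F(\tau)\varepsilon-(1-\eta)^b$ in Setting A and $\varepsilon'=\kappa(F(\tau)\varepsilon-\beta)$ in Setting B. If $\varepsilon'>0$, then
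\begin{equation}\label{eq:power}
\Prob(\text{no rejection})\le\frac{\log(1/\alpha)}{\varepsilon'}\Big(\frac1{\lambda\sqrt n}+\frac2\eta\sqrt{\frac K{mb}}\Big)+(e/4)^{\lambda\sqrt n}.
\end{equation}
\end{thm}

For stable algorithms we obtain the limiting power. In Setting A we use the classical fact that, for a fixed mark $g$ and a unit $Y$, the variable $\sqrt b\,(s(Y,g)-\vartheta(g))$ has a centred normal limit as $b\to\infty$ (see Stute, 1996; van der Vaart, 1998, Chapter~20). We denote its variance by $\sigma^2(g)$. For $\Lambda>0$ and $V\in[0,1]$, define
\[
\mathsf P_\Lambda(W,V)=\frac{\N(W+\Lambda(1-V))-\N(W)}{\N(W+\Lambda(1-V))-\N(W-\Lambda V)}.
\]

\begin{thm}\label{thm:eff}
Let $n\to\infty$, with the law of the observations and $K,\lambda,\eta$ fixed. All convergences below are assumed uniformly over the training sets $D=D_{i,l}(X)$. Suppose that $\sqrt n\,(p_k(D)-1/2)\to c$ in $L^1$ for a constant $c$, and that one of the following holds.
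\begin{itemize}
\item Setting A: $b/\log n\to\infty$, $b=o(\sqrt n)$, and $\E(g_D-g)^2(T^*,Z)\to0$ for a fixed mark $g$ with $\sigma:=\sigma(g)>0$.
\item Setting B: $\sqrt n\,\beta\to0$, and $\E\int(s(\cdot,g_D)-s_\infty)^2dP\to0$ for a fixed function $s_\infty$ with standard deviation $\kappa\sigma>0$.
\end{itemize}
Let $h=cF(\tau)/\sigma$. Then $W_n=\sqrt n\,(\hat\theta(X)-1/2)/(\kappa\sigma)$ converges in law to $\mathcal N(h,1)$, and
\[
\pv(1/2)=\mathsf P_{\lambda\kappa\sigma}(W_n,U/L)+o_{\Prob}(1).
\]
For fixed $h$ and $\sigma$, the limiting power tends to $\N(h-z_\alpha)$ as $\lambda\to\infty$.
\end{thm}

Since $\mathsf P_\Lambda(W,V)\to1-\N(W)$ as $\Lambda\to\infty$ for $0<V<1$, the auxiliary randomness disappears in this limit.

\begin{rk}
The power $\N(h-z_\alpha)$ is that of the single-split test supplied with $n$ additional test observations. With equal folds, an actual split of the same training size has $n/K$ test observations and limiting power $\N(h/\sqrt K-z_\alpha)$. Over many such splits the median statistic approaches $W_n/\sqrt K$, so the doubled median p-value has limiting power $\N(h-\sqrt K z_{\alpha/2})$. The values of $h$ needed for $80\%$ power at $\alpha=0.05$ are:
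\begin{center}\upshape
\begin{tabular}{|c|ccc|}\hline
 &Single split&Doubled median&Algorithm~\ref{alg}, $\lambda\to\infty$\\\hline
$K=2$&3.52&3.61&2.49\\
$K=5$&5.56&5.22&2.49\\\hline
\end{tabular}
\end{center}
\end{rk}

\section{Prediction intervals}\label{sec:int}

Theorem~\ref{thm:pivot} applies to any mark, such as a rescaled squared error or a coverage indicator. Let an arbitrary rule map a training set $D$ to intervals $\mathcal C_D(z)$. Run Algorithm~\ref{alg} with $g_D(t,z)=\ind{t\wedge\tau\in\mathcal C_D(z)}$ and $\theta_0=1-\gamma$, where $\gamma\in(0,1)$. If it returns at most $\alpha$, let $\hat{\mathcal C}(z)$ be the convex hull of all the intervals at $z$ fitted along the path. Otherwise let $\hat{\mathcal C}(z)=[0,\tau]$.

\begin{cor}\label{cor}
In Setting A, with probability at least $1-\alpha$,
\[
\Prob\big(T^*\wedge\tau\in\hat{\mathcal C}(Z)\mid\hat{\mathcal C}\big)\ge1-\gamma.
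\]
If $\vartheta(g_D)\ge1-\gamma+\varepsilon$ almost surely and $\varepsilon'=\varepsilon-(1-\eta)^b>0$, the probability of resorting to $[0,\tau]$ is at most the right-hand side of~\eqref{eq:power}.
\end{cor}

This guarantee is finite-sample and conditional on the data, and it allows leave-one-out fits. For arbitrary algorithms, the jackknife+ and full conformal prediction have no such guarantee even without censoring (see Bian and Barber, 2023). The price is the convex hull and the possibility of a trivial output.

\section{Illustration with an unstable algorithm}\label{sec:ex}

Majority vote is a standard hard case for leave-one-out estimates (see Kearns and Ron, 1999). Take no censoring, $\tau=3$, $b=1$ and $s=g$. Let $Z$ and $\xi$ be independent signs with $\E\xi=h/\sqrt n$, and let $T^*=2+\xi Z$. The predictors are $\hat\mu^{(-k)}_D=2$ and $\hat\mu_D(z)=2+\hat\xi z$, where $\hat\xi$ is the majority value of $\xi$ in $D$. A new observation scores $\ind{\xi=\hat\xi}$. When $h=0$, the covariate is irrelevant and $p_k(D)=1/2$ for every $D$, but $g_D$ does not converge.

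Take $K=m$ even, and write $\Sigma=\sum_i\xi_i$ and $W=2\sqrt m\,(\hat\theta-1/2)$. If $\Sigma\ne0$, every leave-one-out majority is the sign of $\Sigma$, so $W=|\Sigma|/\sqrt m$. If $\Sigma=0$, every score is zero and $W=-\sqrt m$. The initial value $W_n$ thus converges in law to $|\mathcal N(h,1)|$, and the normal cross-validation test $W_n>z_\alpha$ has limiting size $2\alpha$ for $\alpha<1/2$.

In Algorithm~\ref{alg}, $|\Sigma|$ increases by $2$ at rate $(m/4)(1+o_\Prob(1))$ on the right of $U$. On the left it decreases at the same rate until it reaches $0$, where it stays. In the time scale $u=(t-U)\sqrt m/2$, the law of large numbers shows that $W$ moves at unit speed until absorption. We have $d\log w/du=-W$, so the stretch spent at $\Sigma=0$ carries a negligible weight. Therefore, with $\Lambda=\lambda/2$ and $V=U/L$,
\[
\pv(1/2)=\frac{\N(W_n+\Lambda(1-V))-\N(W_n)}{\N(W_n+\Lambda(1-V))-\N((W_n-\Lambda V)^+)}+o_\Prob(1).
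\]
As $\lambda\to\infty$ this becomes $2(1-\N(W_n))$, the two-sided sign test on the whole sample.

By comparison, suppose that $\Sigma/\sqrt m=x>0$. The statistic of a random half split behaves like $\mathrm{sign}(x+N)(x-N)/\sqrt2$, with $N$ standard normal. It can exceed $z_{\alpha/2}$ only if $N<x-\sqrt2z_{\alpha/2}$. Over many splits, the doubled median therefore rejects only if $W_n\ge\sqrt2z_{\alpha/2}$. At $\alpha=0.05$ and $h=2.8$, its limiting power is below $0.52$, against $0.80$ for our test.

\section{Conclusion}

The LOCO test for censored times can be cross-validated with finite-sample level and with no assumption on the learning algorithm. For stable algorithms, this removes the asymptotic loss of power due to splitting.

Some limitations remain. The reserve holds about $2\lambda b\sqrt n$ observations, so the gain in power is a large-sample statement, and we have not studied it numerically. The null hypothesis concerns all the fits along the path, and a rejection does not single out one of them. The test is randomized, and we have shown the randomization to be negligible only in Theorem~\ref{thm:eff} and Section~\ref{sec:ex}. Under covariate-dependent censoring, the level is controlled up to the factor $\exp(\lambda\sqrt n\beta)$.

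\section{Technical proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:pivot}}

\begin{proof}[Proof of Theorem~\ref{thm:pivot}]
Let $\pi=P^{\otimes m}$, let $x^{i,y}$ be $x$ with $x_i$ replaced by $y$, and put $d_i(y;x)=\varphi_i(y;x)-\varphi_i(x_i;x)$. Given $U$ and $X$, the right and left parts of the path, read away from $U$, are independent Markov jump processes with jump kernels
\[
Q^\pm(x,\cdot)=\sum_{i=1}^m\int d_i(y;x)^\pm\,\ind{x^{i,y}\in\cdot}\,P(dy).
\]
Their total rates $\nu^\pm(x)$ are at most $m$ and satisfy
\begin{equation}\label{eq:rates}
\nu^-(x)-\nu^+(x)=-\sum_i\int d_i(y;x)P(dy)=m(\hat\theta-\bar\theta)(x).
\end{equation}
Exchanging $x_i$ and $y$ preserves $\pi\otimes P$. It changes the sign of $d_i$, because $\varphi_i(\cdot;x)$ does not depend on $x_i$. Hence
\begin{equation}\label{eq:dual}
\pi(dx)\,Q^+(x,dx')=\pi(dx')\,Q^-(x',dx).
\end{equation}

Let $\Prob_u$ be the law of $\omega$ given $U=u$. Consider paths with jump times $t_1<\dots<t_r$ and states $x^0,\dots,x^r$, where exactly $j$ jumps precede $u$. On this set, $\Prob_u$ is
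\[
\pi(dx^j)\prod_{l=1}^{j}Q^-(x^l,dx^{l-1})\prod_{l=j}^{r-1}Q^+(x^l,dx^{l+1})\;
e^{-\int_0^u\nu^-(X(t))dt-\int_u^L\nu^+(X(t))dt}\,dt_1\cdots dt_r.
\]
Applying~\eqref{eq:dual} $j$ times turns the product of measures into $\pi(dx^0)\prod_{l=0}^{r-1}Q^+(x^l,dx^{l+1})$. By~\eqref{eq:rates}, the exponential equals $\ell(u)\exp(-\int_0^L\nu^+(X(t))dt)$. We conclude that
\begin{equation}\label{eq:rn}
d\Prob_u=\ell(u)\,d\Prob_0 .
\end{equation}
The joint law of $(U,\omega)$ is thus $L^{-1}\ell(u)\,du\,d\Prob_0$. This gives the conditional density of $U$, and the probability integral transform gives the claim on $\Pi$.

Next, define $\ell'$ and $\Pi'$ like $\ell$ and $\Pi$, with $\bar\theta\wedge\theta_0$ in place of $\bar\theta$. The ratio $w/\ell'$ is nondecreasing in $t$, so $\pv(\theta_0)\ge\Pi'$. The ratio $\ell/\ell'$ lies between $1$ and $e^I$, where $I$ is the exponent in~\eqref{eq:level}, so $\Pi\le e^I\Pi'$. Hence $\pv(\theta_0)\le\alpha$ implies $\Pi\le\alpha e^I$. As $I$ is a function of $\omega$, this proves~\eqref{eq:level}. If $\bar\theta=\theta_0$ along the path, then $\pv(\theta_0)=\Pi$.
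\end{proof}

\subsection{Proofs for Section~\ref{sec:vimp}}

The first two lemmas concern the scores. The sign of the Kaplan--Meier bias (see Mauro, 1985) and the product form of the augmented bias are classical. We prove the versions we need.

\begin{lemma}\label{lem:km}
In Setting A, let $Y\sim P$. For every mark $g$,
\[
\vartheta(g)-(1-\eta)^b\le\E s(Y,g)\le\vartheta(g),\qquad b\,\Var\,s(Y,g)\xrightarrow[b\to\infty]{}\sigma^2(g).
\]
If $g$ is a mark or a difference of two marks, then
\[
\sqrt{\Var\,s(Y,g)}\le\eta^{-1}\sqrt{2\,\Var\,g(T^*,Z)/b}+(1-\eta)^{b/2}.
\]
\end{lemma}

\begin{proof}
Let $c_1<\dots<c_r$ be the distinct values of $C_1,\dots,C_b$ in $[0,\tau]$, and put $c_0=-1$, $c_{r+1}=\infty$. Let $\mathcal F_l$ record all the $C_j$, the set of $j$ with $T_j^*\le c_l$, and $(T_j^*,Z_j)$ for these $j$. Then $e_{j,l}=\E[g(T_j^*,Z_j)\mid\mathcal F_l]$ equals $g(T_j^*,Z_j)$ if $T_j^*\le c_l$, and equals $q(c_l)$ otherwise, where $q(t)=\E[g(T^*,Z)\mid T^*>t]$.

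Let $a_{j,l}$ be the mass of member $j$ just after $c_l$ if $T_j>c_l$, and $0$ otherwise. It is $\mathcal F_l$-measurable. At $c_l$, mass moves only between members for which $e_{j,l}=q(c_l)$. Following the mass-weighted sum of the $e_{j,l}$ from $l=0$ to $r+1$ therefore gives
\[
s(Y,g)=\vartheta(g)+\Gamma-R,\qquad \Gamma=\sum_{l=0}^r\sum_{j=1}^b a_{j,l}(e_{j,l+1}-e_{j,l}),
\]
where $R$ is the discarded mass multiplied by the value of $q$ at the time of discarding. We have $|R|\le\ind{\max_jT_j\le\tau}$, and $R\ge0$ for a mark. Given the $C_j$, the terms of $\Gamma$ ordered by $(l,j)$ are martingale differences. The bounds on the mean follow.

Members with $T_j>c_l$ have equal masses, so $a_{j,l}\le1/(1+B_j)$, where $B_j=\#\{j'\ne j:T_{j'}>\tau\}$ is binomial with parameters $b-1$ and $\eta$. For integers $p\ge1$,
\[
\E(1+B_j)^{-p}\le\E\frac{p!}{(B_j+1)\cdots(B_j+p)}\le\frac{p!}{(b\eta)^p}.
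\]
Given the censoring times, $V_j=\sum_l(e_{j,l+1}-e_{j,l})^2$ is independent of $B_j$ and has mean $\Var\,g(T^*,Z)$. Hence $\E\Gamma^2\le2\Var\,g(T^*,Z)/(b\eta^2)$, which gives the last claim. Burkholder's inequalities bound the conditional second moment of $V_j$ by a constant, and give
\[
\E\Gamma^4\le\text{const}\cdot\E\Big(\sum_j\frac{V_j}{(1+B_j)^2}\Big)^2=O(b^{-2}).
\]
Thus $b(s(Y,g)-\vartheta(g))^2$ is uniformly integrable, and the normal limit implies convergence of the variance.
\end{proof}

\begin{lemma}\label{lem:dr}
In Setting B, every LOCO mark satisfies $|\E\tilde g-\vartheta(g)|\le\beta$.
\end{lemma}

\begin{proof}
Condition on $Z$ and omit it from the notation. By Fubini's theorem, the first term of $\tilde g$ has mean
\[
\int_{[0,\tau]}g(u)J(u-)\,dF(u)+J(\tau)\int_{(\tau,\infty)}g\,dF=\int g\,dF+\int_{[0,\tau]}\int_{(t,\infty)}g\,dF\,dJ(t).
\]
Since $dJ(t)=-\tilde\gamma(t)\,dG(t)+(1-G(t-))\,d\tilde\gamma(t)$, the other two terms have total mean $-\int_{[0,\tau]}(1-F)\tilde q\,dJ$. By the definition of $\tilde q$, the conditional bias is therefore
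\[
\int_{[0,\tau]}\int\ind{u>t}\big(g(u)-\tilde q(t)\big)\,d(F-\tilde F)(u)\,dJ(t).
\]
The inner integrand is a step function of $u$ with total variation at most $3$, whose jumps lie at $t$, at the midpoint of the two predictions, and at $\tau$. The inner integral is thus at most $3\sup_{u\le\tau}|F-\tilde F|(u)$ in absolute value. Averaging over $Z$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
By~\eqref{eq:mark} and the two lemmas, $H_0$ implies that along the path $\bar\theta\le1/2$ in Setting A and $\bar\theta\le1/2+\kappa\beta$ in Setting B. Apply~\eqref{eq:level}, with $mL=\lambda\sqrt n$ and $\kappa\le1$. Finally, every training set on the path is one of countably many tuples of distinct i.i.d.\ units. A property that holds almost surely for an i.i.d.\ training set therefore holds almost surely along the whole path.
\end{proof}

We will use the following bound twice. Let $\chi_D$ be functions with $\int\chi_D\,dP=0$ and $\E\int\chi_D^2\,dP\le\rho^2$ for every training set $D=D_{i,l}(X)$. Conditioning on $D$ shows that the sum of the $\chi_D(X_i)$ over a fold of size $j$ has second moment at most $j\rho^2$. Summing over folds and using the Cauchy--Schwarz inequality,
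\begin{equation}\label{eq:fold}
\E\Big|\frac1{mM}\sum_{i,l}\chi_{D_{i,l}(X)}(X_i)\Big|\le\rho\sqrt{K/m}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Put $\theta_0=1/2$. As in the previous proof, $\bar\theta\ge\theta_0+\varepsilon'$ along the path almost surely. Every score has standard deviation at most $2/(\eta\sqrt b)$. This is clear in Setting B, and in Setting A it follows from Lemma~\ref{lem:km}, $\Var\,g\le1/4$ and $(1-\eta)^b\le1/(b\eta)$.

Let $f=\ell/\int_0^L\ell$ and $f^*=\max f$. Since $\min f\le1/L$, we have $f^*\le1/L+\int_0^L|f'|$. Theorem~\ref{thm:pivot} gives $\int_0^L|f'|=m\,\E[\,|\hat\theta-\bar\theta|(X(U))\mid\omega]$, and $X(U)=X$. By~\eqref{eq:fold},
\begin{equation}\label{eq:fstar}
\frac{\E f^*}m\le\frac1{\lambda\sqrt n}+\frac2\eta\sqrt{\frac K{mb}}.
\end{equation}
Up to a factor free of $t$, $w(t)$ equals $f(t)\exp(-m\int_U^t[\bar\theta(X(r))-\theta_0]dr)$. The integral of this function over $[U,L]$ is at most $f^*/(m\varepsilon')$. On $[0,U]$, the function $f$ has mass $1-\Pi$ and is bounded by $f^*$, so the integral over $[0,U]$ is at least $f^*\int_0^{(1-\Pi)/f^*}e^{m\varepsilon'r}dr$. It follows that
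\[
\pv(\theta_0)\le\exp\big(-m\varepsilon'(1-\Pi)/f^*\big).
\]
As $\Pi$ is uniform and independent of $f^*$, we get $\Prob(\pv(\theta_0)>\alpha)\le\log(1/\alpha)\,\E f^*/(m\varepsilon')$. Use~\eqref{eq:fstar} and add the probability that the reserve is too small.
\end{proof}

Theorem~\ref{thm:eff} follows from a result for general scores.

\begin{prop}\label{prop}
In the setting of Theorem~\ref{thm:pivot}, let $m\to\infty$, with $P,\varphi_i,L,\theta_0$ allowed to depend on $m$. Let $\psi=\psi_m$ satisfy $|\psi|\le1$, $\int\psi\,dP=0$ and $\int\psi^2dP=v$, where $mv\to\infty$ and $L\sqrt{mv}\to\Lambda\in(0,\infty)$. Suppose that
\begin{enumerate}
\item[(a)] $m^{-1}\sum_i\E\big(\varphi_i(X_i;X)-\theta_i(X)-\psi(X_i)\big)^2=o(v)$;
\item[(b)] $\E\big|(\hat\theta-\bar\theta)(X)-m^{-1}\sum_i\psi(X_i)\big|=o(\sqrt{v/m})$;
\item[(c)] $\sqrt{m/v}\,(\bar\theta(X)-\theta_0)\to h$ in $L^1$.
\end{enumerate}
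Put $W(x)=\sqrt{m/v}\,(\hat\theta(x)-\theta_0)$. Then $W(X)$ converges in law to $\mathcal N(h,1)$, and $\pv(\theta_0)=\mathsf P_\Lambda(W(X),U/L)+o_\Prob(1)$.
\end{prop}

\begin{proof}
\emph{Step 1: approximations under $\pi$.} Write $d_i=d_i(y;x)$ and $d_i^0=\psi(y)-\psi(x_i)$. Define
\[
A(x)=\frac1{\sqrt{mv}}\sum_i\psi(x_i),\qquad B(x)=\sqrt{m/v}\,(\hat\theta-\bar\theta)(x),
\]
\[
a_1(x)=\frac1{mv}\sum_i\int d_i^+d_i^0\,P(dy),\qquad a_2(x)=\frac1{(mv)^{3/2}}\sum_i\int d_i^+(d_i^0)^2\,P(dy),
\]
and $R=|B-A|+|W-A-h|+|a_1-1|+a_2$. We claim that $\E R(X)\to0$.

The first two terms are handled by (b) and (c). Under $\pi\otimes P$ we have $\E(d_i^0)^2=2v$, so $\E a_2(X)\le2/\sqrt{mv}$. By (a), $m^{-1}\sum_i\E(d_i-d_i^0)^2=o(v)$. By the Cauchy--Schwarz inequality, $a_1(X)$ is therefore within $o(1)$ in $L^1$ of
\[
\frac1{mv}\sum_i\int\big[(\psi(y)-\psi(X_i))^+\big]^2P(dy).
\]
The integrals are i.i.d., lie in $[0,4]$, and have mean $v$ by symmetry. The display thus has mean $1$ and variance at most $4/(mv)$, which proves the claim. Moreover $A(X)$ converges in law to $\mathcal N(0,1)$ by Lindeberg's theorem, and $W(X)=A(X)+h+o_\Prob(1)$.

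\emph{Step 2: transfer along the path.} Let $(Y_u)_{u\ge0}$ be the process with kernel $Q^+/\sqrt{mv}$ started at $X$. It is the right part of the path in the time scale $u=(t-U)\sqrt{mv}$, continued beyond $L$. Put $\Lambda'=\Lambda+1$ and $\ell_u=\exp(-\int_0^uB(Y_r)dr)$. Identity~\eqref{eq:rn}, applied on a long enough interval, gives $\E[\ell_uR(Y_u)]=\E R(X)$ for every $u$. Hence
\begin{equation}\label{eq:transfer}
\E\int_0^{\Lambda'}\ell_uR(Y_u)\,du\to0.
\end{equation}
The process $N_u=A(Y_u)-A(X)-\int_0^ua_1(Y_r)dr$ is a martingale with predictable variation $\int_0^ua_2(Y_r)dr$. Fix $\epsilon\in(0,1)$ and let
\[
\zeta=\Lambda'\wedge\inf\Big\{u:\int_0^uR(Y_r)\,dr\ge\epsilon\Big\}.
\]
By the inequalities of Doob and Chebyshev, the event
\[
\Omega=\Big\{\sup_{u\le\zeta}|N_u|\le\epsilon^{1/3},\ |A(X)|\le1/\epsilon\Big\}
\]
has probability at least $1-\epsilon^{1/3}-\epsilon^2$. On $\Omega$, for $u\le\zeta$,
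\[
|A(Y_u)-A(X)-u|\le\epsilon+\epsilon^{1/3},\qquad \ell_u\ge\exp\big(-\Lambda'(1/\epsilon+\Lambda'+2)-1\big).
\]
On $\Omega\cap\{\zeta<\Lambda'\}$, the integral in~\eqref{eq:transfer} is therefore bounded below by a positive constant. This event has vanishing probability. On $\Omega\cap\{\zeta=\Lambda'\}$,
\[
\sup_{u\le\Lambda'}\Big|\int_0^uW(Y_r)\,dr-(A(X)+h)u-\frac{u^2}2\Big|\le\epsilon+\Lambda'(\epsilon+\epsilon^{1/3}).
\]
As $\epsilon$ is arbitrary, this supremum is $o_\Prob(1)$.

\emph{Step 3: conclusion.} Replacing $(\varphi_i,\psi,\theta_0,h)$ by $(1-\varphi_i,-\psi,1-\theta_0,-h)$ exchanges $Q^+$ and $Q^-$ and preserves the assumptions. Step~2 therefore also applies on the left of $U$. Together, the two sides give
\[
\log\frac{w(t)}{w(U)}=-W(X)u-\frac{u^2}2+o_\Prob(1),\qquad u=(t-U)\sqrt{mv},
\]
uniformly in $t\in[0,L]$. Integrating over $[U,L]$ and $[0,L]$ yields the result.
\end{proof}

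\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Let $\psi$ be the centred version of $s(\cdot,g)$ in Setting A and of $s_\infty$ in Setting B. In both cases $v\sim\kappa^2\sigma^2/b$, using Lemma~\ref{lem:km} in the first, and $mb\sim n$. Hence $mv\to\infty$, $L\sqrt{mv}\to\lambda\kappa\sigma$ and $\sqrt{m/v}\sim\sqrt n/(\kappa\sigma)$.

Let $\chi_D$ be the centred version of $s(\cdot,g_D)-\psi$. Then $\E\int\chi_D^2\,dP=o(v)$. This is assumed in Setting B, and in Setting A it follows from the linearity of $s(y,\cdot)$ and Lemma~\ref{lem:km} applied to $g_D-g$. Jensen's inequality gives (a), and~\eqref{eq:fold} gives (b). By~\eqref{eq:mark} and the two lemmas,
\[
\bar\theta(X)=\tfrac12+\kappa F(\tau)\big(\bar p_k(X)-\tfrac12\big)+o(n^{-1/2}),
\]
with a deterministic bound on the remainder. This gives (c), so Proposition~\ref{prop} applies.

The variable $V=U/L$ is uniform and independent of $W_n$. For $0<V<1$, the function $\mathsf P_\Lambda(\cdot,V)$ is continuous and strictly decreasing. The power therefore converges to $\Prob(\mathsf P_\Lambda(W,V)\le\alpha)$, where $W\sim\mathcal N(h,1)$ is independent of $V$ and $\Lambda=\lambda\kappa\sigma$. Dominated convergence as $\Lambda\to\infty$ gives the last claim.
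\end{proof}

\subsection{Proofs for Section~\ref{sec:int}}

\begin{proof}[Proof of Corollary~\ref{cor}]
Suppose that the coverage of $\hat{\mathcal C}$ is below $1-\gamma$. Then $\pv(1-\gamma)\le\alpha$, and every interval rule fitted along the path has coverage below $1-\gamma$. By Lemma~\ref{lem:km}, $\bar\theta\le1-\gamma$ along the path. By~\eqref{eq:level}, these events occur together with probability at most $\alpha$. For the second claim, repeat the proof of Theorem~\ref{thm:power} with $\theta_0=1-\gamma$.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.

Bayle, A., Janson, L. and Mackey, L. (2025). The relative instability of model comparison with cross-validation. Preprint.

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. \emph{NeurIPS} 33.

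Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. \emph{Biometrika} 76.

Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. \emph{Electron. J. Stat.} 17.

Blum, A., Kalai, A. and Langford, J. (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. \emph{COLT}.

Crooks, G. E. (1998). Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems. \emph{J. Stat. Phys.} 90.

Cwiling, A., Perduca, V. and Bouaziz, O. (2023). A comprehensive framework for evaluating time to event predictions using the restricted mean survival time. arXiv:2306.16075.

DiCiccio, C. J., DiCiccio, T. J. and Romano, J. P. (2020). Exact tests via multiple data splitting. \emph{Statist. Probab. Lett.} 166.

Efron, B. (1967). The two sample problem with censored data. \emph{Proc. Fifth Berkeley Symp.} 4.

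Fava, B. (2025). Training and testing with multiple splits: a central limit theorem for split-sample estimators. Preprint.

Gan, L., Zheng, L. and Allen, G. I. (2022). Model-agnostic confidence intervals for feature importance: a fast and powerful approach using minipatch ensembles. Preprint.

Guo, F. R. and Shah, R. D. (2025). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. \emph{J. R. Stat. Soc. B} 87.

Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \emph{Neural Comput.} 11.

Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J. and Wasserman, L. (2018). Distribution-free predictive inference for regression. \emph{J. Amer. Statist. Assoc.} 113.

Mao, L. (2026). Conformal prediction for censored life history data. arXiv:2611.15724.

Mauro, D. (1985). A combinatoric approach to the Kaplan--Meier estimator. \emph{Ann. Statist.} 13.

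Meinshausen, N., Meier, L. and B\"uhlmann, P. (2009). P-values for high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 104.

Neal, R. M. (1994). An improved acceptance procedure for the hybrid Monte Carlo algorithm. \emph{J. Comput. Phys.} 111.

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology}. Birkh\"auser.

Rotskoff, G. M. and Vanden-Eijnden, E. (2019). Dynamical computation of the density of states and Bayes factors using nonequilibrium importance sampling. \emph{Phys. Rev. Lett.} 122.

Si, W. and Qiu, H. (2026). Training-set conditionally valid prediction sets with right-censored data. \emph{Lifetime Data Anal.} 32.

Stute, W. (1996). Distributional convergence under random censorship when covariables are present. \emph{Scand. J. Statist.} 23.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

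Wolock, C. J., Gilbert, P. B., Simon, N. and Carone, M. (2025). Assessing variable importance in survival analysis using machine learning. \emph{Biometrika} 112. arXiv:2311.12726.

\endgroup
\end{document}
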